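\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\be}{\bm{e}}
\newcommand{\bbf}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bepsilon}{\bm{\epsilon}}
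\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bLambda}{\bm{\Lambda}}

\begin{document}

\title{\LARGE A Short Proof of the Convergence Rates for Factor Analysis without Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In a large-dimensional elliptical factor model, the loadings can be estimated by the leading eigenvectors of the spatial Kendall's tau matrix and the scores by least squares. With $n$ observations of dimension $p$, He, Kong, Yu and Zhang showed that the normalized squared errors of the loadings, scores and common components are of order $n^{-1}+p^{-2}$, $p^{-1}+n^{-2}$ and $n^{-1}+p^{-1}$, however heavy the tails. In this paper, we give a short and self-contained proof of all three rates, with no restriction on the relative size of $n$ and $p$. It rests on two elementary facts: the population Kendall's tau matrix is the scatter matrix times a matrix of norm $O(1/p)$, and each observation belongs to a fraction $2/n$ of all pairs. The sample matrix is never expanded into factor and error terms, and neither matrix concentration nor an eigenvector perturbation theorem is used.

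\vspace{2em}

\section{Introduction}

An approximate factor model explains the comovement of many variables by a few latent ones. Its standard estimator is principal component analysis (PCA), whose theory was developed under moment conditions by \cite{BaiNg2002}, \cite{StockWatson2002} and \cite{Bai2003}. For heavy-tailed elliptical data, the covariance matrix can be replaced by the spatial Kendall's tau matrix of \cite{ChoiMarden1998}. Within factor models, \cite{Fan2018} used this matrix for covariance estimation and \cite{Yu2019} used it to select the number of factors. \cite{He2022} built on it a robust two-step (RTS) estimator of the loadings and scores, and proved that RTS attains the classical PCA rates without any moment condition.

Their proof is long. It expands the sample Kendall's tau matrix into four terms, according to whether each side of the outer product comes from the factors or from the errors. The terms share a random denominator that involves both. They are bounded, alone and in several products with the loading matrix, by averaging over permutations, decoupling Gaussian vectors and estimating the inverse of the scatter matrix. In all there are nine lemmas, of which the one on the sample eigenvalues is imported from \cite{Yu2019}.

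The other established route is that of \cite{HanLiu2018}, who combine a matrix Bernstein inequality for U-statistics with the Davis--Kahan theorem. Their bounds carry a factor $\log p$, as do the related bounds in \cite{HeLiuWang2022} and \citet[Section 6.8.3]{Feng2026}. Even with the logarithm removed, this route needs a spectral gap for the population matrix, a second perturbation step from the scatter matrix to the loadings, and a separate analysis of the scores. Among neighboring results, \cite{HeWang2022} extend RTS to matrix-valued data. \cite{Cen2026} obtain the same loading rate for a different, divide-and-conquer estimator, with the squared rate $n^{-1}+p^{-1}$ for its scores. For RTS itself, we know of no earlier proof of all three rates other than the original one.

In this article, we prove Theorems 3.1--3.3 of \cite{He2022} from two short lemmas. The simplification has three sources. Firstly, we keep the sample matrix whole and separate factors from errors only in its expectation. There, projecting away the loadings removes the factor part exactly and leaves a matrix of norm $O(1/p)$. Secondly, we define the rotation by regressing the estimated loadings on the true ones. The bias of the scores is then quadratic in the loading error, so that it needs no further estimate. Thirdly, the eigenvector equation lets us bound the noise in the scores through the Kendall's tau matrix instead of its eigenvectors, and for this the triangle inequality is enough.

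Several ingredients are known. The diagonalization of the population matrix in Lemma \ref{lem:pop} goes back to \cite{Marden1999} and \cite{Croux2002}; see also \citet[Proposition 2.1]{HanLiu2018}. The upper bound in that lemma occurs inside the proof of Lemma S2 of \cite{He2022}, and the order of the leading eigenvalues is known from \cite{Yu2019}. The variance count in Lemma \ref{lem:sample} is that of \cite{Hoeffding1948}, and \cite{He2022} also set aside the pairs containing a given observation in their Lemma S6. Starting from the eigenvector equation is standard since \cite{BaiNg2002}, and the regression rotation is one of those used by \cite{BaiNg2020} to simplify the theory of ordinary PCA. Our contribution is to combine these so that the four-term expansion, and all the estimates it requires, disappear.

We use the following notation. For a vector, $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The $j$-th largest eigenvalue of a symmetric matrix $\Mb$ is $\lambda_j(\Mb)$. The only perturbation result we need is Weyl's inequality, $\lambda_j(\Mb)\ge\lambda_j(\Mb')+\lambda_{\min}(\Mb-\Mb')$ for symmetric $\Mb$ and $\Mb'$. All limits and $O_p$ statements refer to $\min\{n,p\}\to\infty$.

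Section 2 recalls the model and the estimator. Section 3 states the assumptions and theorems, and Section 4 discusses an extension. The complete proofs are in the Appendix.

\section{Methodology}

\subsection{Factor model and spatial Kendall's tau matrix}

The observations are
\begin{equation}\label{model}
\by_t=\Lb\bbf_t+\bepsilon_t\in\RR^p,\qquad t=1,\ldots,n,
\end{equation}
with a deterministic $p\times m$ loading matrix $\Lb$, latent factors $\bbf_t\in\RR^m$ and idiosyncratic errors $\bepsilon_t$. The factors and errors are jointly elliptical, as specified in Assumption A below. Put $N=n(n-1)/2$. The sample and population spatial Kendall's tau matrices are
\begin{equation}\label{kendall}
\hat\Kb=\frac1N\sum_{r<s}\bu_{rs}\bu_{rs}^\top,\qquad
\Kb=\EE\big(\bu_{12}\bu_{12}^\top\big),\qquad\text{where }\
\bu_{rs}=\frac{\by_r-\by_s}{\|\by_r-\by_s\|}.
\end{equation}

\subsection{The robust two-step estimator}

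Let $\hat\bLambda=\mathrm{diag}\big(\lambda_1(\hat\Kb),\ldots,\lambda_m(\hat\Kb)\big)$. In the first step of RTS, the columns of $\hat\Lb$ are taken to be $\sqrt p$ times corresponding orthonormal eigenvectors of $\hat\Kb$. In the second step, $\hat\bbf_t$ is the least squares coefficient of $\by_t$ on $\hat\Lb$. Thus
\begin{equation}\label{rts}
\hat\Kb\hat\Lb=\hat\Lb\hat\bLambda,\qquad
\hat\Lb^\top\hat\Lb=p\,\Ib_m,\qquad
\hat\bbf_t=\frac1p\hat\Lb^\top\by_t.
\end{equation}

\section{Theoretical results}

We work under the following conditions.

\vspace{1em}
\textbf{Assumption A} The number $m$ is fixed, and for a deterministic $p\times p$ matrix $\Ab$,
\[
\begin{pmatrix}\bbf_t\\ \bepsilon_t\end{pmatrix}
=\zeta_t\begin{pmatrix}\Ib_m&\zero\\ \zero&\Ab\end{pmatrix}\bv_t,
\qquad \bv_t=\frac{\bg_t}{\|\bg_t\|}.
\]
Here the $\bg_t$ are i.i.d.\ $\mathcal N(\zero,\Ib_{m+p})$. The radii $\zeta_t$ are i.i.d., almost surely nonzero and independent of the $\bg_t$'s, and $\zeta_t/\sqrt p=O_p(1)$.

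\vspace{1em}
\textbf{Assumption B} The matrix $\Vb_p=\Lb^\top\Lb/p$ converges to a positive definite matrix $\Vb$.

\vspace{1em}
\textbf{Assumption C} The eigenvalues of $\bSigma_\epsilon=\Ab\Ab^\top$ lie in $[c_2,c_1]$ for constants $0<c_2\le c_1$.
\vspace{1em}

These are the assumptions of \cite{He2022}, less two requirements that we do not need: that $\Vb$ have distinct eigenvalues, and that the diagonal of the scatter matrix be normalized. The condition $\zeta_t\ne0$ is stated in their Lemma 2.1 and is implicit in their theorems. Without it, two observations coincide with positive probability and $\hat\Kb$ is undefined.

The first theorem concerns the loadings.

\begin{theorem}\label{thm:1}
Under \textbf{Assumptions A, B, C}, the matrix $\hat\Hb=(\Lb^\top\Lb)^{-1}\Lb^\top\hat\Lb$ satisfies $\hat\Hb^\top\Vb\hat\Hb\overset{p}{\rightarrow}\Ib_m$ and
\[
\frac1p\big\|\hat\Lb-\Lb\hat\Hb\big\|_F^2=O_p\Big(\frac1n+\frac1{p^2}\Big).
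\]
\end{theorem}

The original theorem asserts that some matrix $\hat\Hb$ has these two properties, and its proof constructs a different one. Our choice also serves for the scores.

\begin{theorem}\label{thm:2}
Under \textbf{Assumptions A, B, C}, with the same $\hat\Hb$ and for each $t\le n$,
\[
\big\|\hat\Hb\hat\bbf_t-\bbf_t\big\|^2=O_p\Big(\frac1p+\frac1{n^2}\Big).
\]
\end{theorem}

The two rates together give that of the common components.

\begin{theorem}\label{thm:3}
Under \textbf{Assumptions A, B, C}, for each $t\le n$,
\[
\frac1p\big\|\hat\Lb\hat\bbf_t-\Lb\bbf_t\big\|^2=O_p\Big(\frac1n+\frac1p\Big).
\]
\end{theorem}

\section{Discussion}

The proof shows where each term in the rates comes from. For the loadings, $n^{-1}$ is the variance of an average of rank-one projections, and $p^{-2}$ is the squared norm of the part of $\Kb$ outside the loading space. For the scores, $p^{-1}$ is the usual regression noise. The term $n^{-2}$ reflects both the second-order effect of the loading error and the weight $2/n$ that one observation has in $\hat\Kb$.

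The radii play almost no role. Suppose that $(\zeta_1,\ldots,\zeta_n)$ has nonzero entries and is independent of $(\bg_1,\ldots,\bg_n)$, but has an otherwise arbitrary joint law. Given the radii, the $\by_t$ are independent, and the proof of Lemma \ref{lem:pop} shows that every $\bu_{rs}$ has one and the same law, which does not depend on the radii. The bounds (\ref{variance}) and (\ref{noise}) therefore hold conditionally, and hence unconditionally. So Theorem \ref{thm:1} remains true, and Theorems \ref{thm:2} and \ref{thm:3} remain true for every $t$ with $\zeta_t/\sqrt p=O_p(1)$. This allows an exogenous common volatility with any serial dependence. Serial dependence of the directions $\bv_t$ is not covered.

\appendix

\section{Proofs of Main Theorems}

We begin with two lemmas, one for $\Kb$ and one for $\hat\Kb$. By Assumption A, $\by_t=\zeta_t(\Lb,\Ab)\bv_t$, where $\bv_t$ is uniform on the unit sphere, so that $\EE(\bv_t\bv_t^\top)=\Ib_{m+p}/(m+p)$. We write $\bSigma_y=\Lb\Lb^\top+\bSigma_\epsilon$ for the scatter matrix of $\by_t$.

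\begin{lemma}\label{lem:pop}
Under \textbf{Assumptions A, C}, there is a matrix $\Bb$ such that
\[
\Kb=\bSigma_y\Bb,\qquad \|\Bb\|\le\frac1{c_2p};\qquad\text{moreover,}\quad
\lambda_m(\Kb)\ge\frac{2}{\pi}\,\frac{\lambda_m(\bSigma_y)}{\Tr(\bSigma_y)}.
\]
\end{lemma}

\begin{proof}
The vector $\zeta_1\bv_1-\zeta_2\bv_2$ is almost surely nonzero and its law is rotation invariant. Its direction is thus uniform, like that of $\bg_1$. Hence $\bu_{12}$ has the law of $\bx/\|\bx\|$, where $\bx=(\Lb,\Ab)\bg_1\sim\mathcal N(\zero,\bSigma_y)$.

Take a spectral decomposition $\bSigma_y=\sum_j\lambda_j\bxi_j\bxi_j^\top$, in which $\lambda_1\ge\dots\ge\lambda_p\ge c_2$. Then $\bx=\sum_j\sqrt{\lambda_j}\,w_j\bxi_j$ with independent standard normal $w_j$. Changing the sign of $w_j$ preserves $\|\bx\|$, so $\EE(w_jw_k/\|\bx\|^2)=0$ for $j\ne k$. Therefore
\[
\Kb=\sum_j\lambda_jb_j\bxi_j\bxi_j^\top=\bSigma_y\Bb,\qquad\text{where }\
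b_j=\EE\frac{w_j^2}{\|\bx\|^2},\quad \Bb=\sum_jb_j\bxi_j\bxi_j^\top.
\]
By symmetry among the $w_j$ and by the Cauchy--Schwarz inequality, respectively,
\[
b_j\le\frac1{c_2}\,\EE\frac{w_j^2}{w_1^2+\dots+w_p^2}=\frac1{c_2p},
\qquad
b_j\ge\frac{(\EE|w_j|)^2}{\EE\|\bx\|^2}=\frac{2}{\pi\,\Tr(\bSigma_y)}.
\]
The first inequality bounds $\|\Bb\|$. The second bounds the $m$ eigenvalues $\lambda_1b_1,\ldots,\lambda_mb_m$ of $\Kb$ from below.
\end{proof}

\begin{lemma}\label{lem:sample}
Under \textbf{Assumptions A, C}, for each $t\le n$,
\[
\|\hat\Kb-\Kb\|_F=O_p\Big(\frac1{\sqrt n}\Big),\qquad
\frac1{\sqrt p}\|\hat\Kb\bepsilon_t\|=O_p\Big(\frac1{\sqrt p}+\frac1n\Big).
\]
\end{lemma}

\begin{proof}
Both bounds use the fact that a given index lies in a fraction $2/n$ of the $N$ pairs.

The matrices $\Xb_{rs}=\bu_{rs}\bu_{rs}^\top-\Kb$ have mean zero and $\EE\|\Xb_{rs}\|_F^2=1-\|\Kb\|_F^2\le1$. So $\EE\,\Tr(\Xb_{rs}\Xb_{r's'})$ is always at most $1$, and it vanishes by independence when the two pairs are disjoint. A given pair meets at most a fraction $4/n$ of the pairs, whence
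\begin{equation}\label{variance}
\EE\|\hat\Kb-\Kb\|_F^2\le\frac4n.
\end{equation}

Next, write $\bepsilon_t=\zeta_t\be_t$ with $\be_t=(\zero,\Ab)\bv_t$. For every pair, $|\bu_{rs}^\top\be_t|\le\|\be_t\|\le\sqrt{c_1}$. If $t\notin\{r,s\}$, the unit vector $\bu_{rs}$ is independent of $\be_t$, and so $\EE(\bu_{rs}^\top\be_t)^2\le\|\bSigma_\epsilon\|/(m+p)\le c_1/p$. By the triangle inequality in (\ref{kendall}),
\begin{equation}\label{noise}
\EE\|\hat\Kb\be_t\|\le\frac1N\sum_{r<s}\EE|\bu_{rs}^\top\be_t|\le\sqrt{c_1}\,\Big(\frac1{\sqrt p}+\frac2n\Big).
\end{equation}
The lemma follows from Markov's inequality and, for the second bound, from $\zeta_t/\sqrt p=O_p(1)$.
\end{proof}

\section*{Proof of Theorem \ref{thm:1}}

\begin{proof}
We have $\lambda_m(\bSigma_y)\ge p\lambda_m(\Vb_p)$ and $\Tr(\bSigma_y)\le p\{\Tr(\Vb_p)+c_1\}$. By Lemma \ref{lem:pop} and Assumption B, $\lambda_m(\Kb)$ is thus bounded away from zero. Since $\lambda_m(\hat\Kb)\ge\lambda_m(\Kb)-\|\hat\Kb-\Kb\|$, Lemma \ref{lem:sample} shows that $\hat\bLambda$ is invertible with probability tending to one, and $\|\hat\bLambda^{-1}\|=O_p(1)$.

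Let $\Qb=\Ib_p-\Lb(\Lb^\top\Lb)^{-1}\Lb^\top$ and $\Db=\hat\Lb-\Lb\hat\Hb=\Qb\hat\Lb$. The orthogonal projection $\Qb$ annihilates $\Lb$, so $\Qb\Kb=\Qb\bSigma_y\Bb=\Qb\bSigma_\epsilon\Bb$. By (\ref{rts}),
\[
\Db=\Qb\hat\Kb\hat\Lb\hat\bLambda^{-1}=\Qb\big(\hat\Kb-\Kb+\bSigma_\epsilon\Bb\big)\hat\Lb\hat\bLambda^{-1}.
\]
As $\|\hat\Lb\|_F=\sqrt{mp}$, the two lemmas give
\[
\frac1{\sqrt p}\|\Db\|_F\le\sqrt m\,\Big(\|\hat\Kb-\Kb\|+\frac{c_1}{c_2p}\Big)\|\hat\bLambda^{-1}\|=O_p\Big(\frac1{\sqrt n}+\frac1p\Big),
\]
which is the stated rate.

Finally, substitute $\hat\Lb=\Lb\hat\Hb+\Db$ in $\hat\Lb^\top\hat\Lb=p\,\Ib_m$. Since $\Lb^\top\Db=\zero$,
\begin{equation}\label{pythagoras}
\Ib_m-\hat\Hb^\top\Vb_p\hat\Hb=\frac1p\Db^\top\Db=O_p\Big(\frac1n+\frac1{p^2}\Big).
\end{equation}
Because $\Vb_p$ tends to the positive definite matrix $\Vb$, this gives first $\|\hat\Hb\|=O_p(1)$ and then $\hat\Hb^\top\Vb\hat\Hb\overset{p}{\rightarrow}\Ib_m$.
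\end{proof}

\section*{Proof of Theorem \ref{thm:2}}

\begin{proof}
Since $\hat\Hb^\top\Vb\hat\Hb\overset{p}{\rightarrow}\Ib_m$, the matrix $\hat\Hb$ is invertible with probability tending to one, and both $\|\hat\Hb\|$ and $\|\hat\Hb^{-1}\|$ are $O_p(1)$. Also $\|\bbf_t\|=O_p(1)$, because $\EE\|\bbf_t/\zeta_t\|^2=m/(m+p)$ and $\zeta_t=O_p(\sqrt p)$.

The definition of $\hat\Hb$ gives $\hat\Lb^\top\Lb/p=\hat\Hb^\top\Vb_p$, and (\ref{rts}) gives $\hat\Lb^\top=\hat\bLambda^{-1}\hat\Lb^\top\hat\Kb$. Using these in the two terms of $\hat\bbf_t=p^{-1}\hat\Lb^\top\Lb\bbf_t+p^{-1}\hat\Lb^\top\bepsilon_t$, we get
\[
\hat\Hb\hat\bbf_t-\bbf_t
=\hat\Hb\big(\hat\Hb^\top\Vb_p\hat\Hb-\Ib_m\big)\hat\Hb^{-1}\bbf_t
+\hat\Hb\hat\bLambda^{-1}\,\frac{\hat\Lb^\top}{\sqrt p}\,\frac{\hat\Kb\bepsilon_t}{\sqrt p}.
\]
The first term is $O_p(n^{-1}+p^{-2})$ by (\ref{pythagoras}). The second is $O_p(p^{-1/2}+n^{-1})$ by Lemma \ref{lem:sample}, since $\|\hat\Lb\|=\sqrt p$. Squaring completes the proof.
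\end{proof}

\section*{Proof of Theorem \ref{thm:3}}

\begin{proof}
The preceding proof shows that $\|\hat\bbf_t\|\le\|\hat\Hb^{-1}\|\,\|\hat\Hb\hat\bbf_t\|=O_p(1)$. Since $\hat\Lb\hat\bbf_t-\Lb\bbf_t=\Db\hat\bbf_t+\Lb(\hat\Hb\hat\bbf_t-\bbf_t)$, Theorems \ref{thm:1} and \ref{thm:2} yield
\[
\frac1p\big\|\hat\Lb\hat\bbf_t-\Lb\bbf_t\big\|^2
\le\frac2p\|\Db\|_F^2\|\hat\bbf_t\|^2+2\|\Vb_p\|\,\big\|\hat\Hb\hat\bbf_t-\bbf_t\big\|^2
=O_p\Big(\frac1n+\frac1p\Big).\qedhere
\]
\end{proof}

\begin{thebibliography}{16}

\bibitem[Bai(2003)]{Bai2003}
Bai, J., 2003. Inferential theory for factor models of large dimensions. Econometrica 71, 135--171.

\bibitem[Bai and Ng(2002)]{BaiNg2002}
Bai, J., Ng, S., 2002. Determining the number of factors in approximate factor models. Econometrica 70, 191--221.

\bibitem[Bai and Ng(2020)]{BaiNg2020}
Bai, J., Ng, S., 2020. Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

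\bibitem[Cen et~al.(2026)]{Cen2026}
Cen, Z., Yan, H., Cho, H., 2026. Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

\bibitem[Choi and Marden(1998)]{ChoiMarden1998}
Choi, K., Marden, J., 1998. A multivariate version of Kendall's $\tau$. Journal of Nonparametric Statistics 9, 261--293.

\bibitem[Croux et~al.(2002)]{Croux2002}
Croux, C., Ollila, E., Oja, H., 2002. Sign and rank covariance matrices: statistical properties and application to principal components analysis, in: Statistical Data Analysis Based on the $L_1$-Norm and Related Methods, pp. 257--269.

\bibitem[Fan et~al.(2018)]{Fan2018}
Fan, J., Liu, H., Wang, W., 2018. Large covariance estimation through elliptical factor models. The Annals of Statistics 46, 1383--1414.

\bibitem[Feng(2026)]{Feng2026}
Feng, L., 2026. High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

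\bibitem[Han and Liu(2018)]{HanLiu2018}
Han, F., Liu, H., 2018. ECA: High-dimensional elliptical component analysis in non-Gaussian distributions. Journal of the American Statistical Association 113, 252--268.

\bibitem[He et~al.(2022a)]{He2022}
He, Y., Kong, X., Yu, L., Zhang, X., 2022a. Large-dimensional factor analysis without moment constraints. Journal of Business \& Economic Statistics 40, 302--312. Result numbers refer to arXiv:1908.04957.

\bibitem[He et~al.(2022b)]{HeLiuWang2022}
He, Y., Liu, Z., Wang, Y., 2022b. Distributed learning for principle eigenspaces without moment constraints. arXiv:2204.14049.

\bibitem[He et~al.(2022c)]{HeWang2022}
He, Y., Wang, Y., Yu, L., Zhou, W., Zhou, W.X., 2022c. Matrix Kendall's tau in high-dimensions: a robust statistic for matrix factor model. arXiv:2207.09633.

\bibitem[Hoeffding(1948)]{Hoeffding1948}
Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. The Annals of Mathematical Statistics 19, 293--325.

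\bibitem[Marden(1999)]{Marden1999}
Marden, J.I., 1999. Some robust estimates of principal components. Statistics \& Probability Letters 43, 349--359.

\bibitem[Stock and Watson(2002)]{StockWatson2002}
Stock, J.H., Watson, M.W., 2002. Forecasting using principal components from a large number of predictors. Journal of the American Statistical Association 97, 1167--1179.

\bibitem[Yu et~al.(2019)]{Yu2019}
Yu, L., He, Y., Zhang, X., 2019. Robust factor number specification for large-dimensional elliptical factor model. Journal of Multivariate Analysis 174, 104543.

\end{thebibliography}

\end{document}
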